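# EVERY SEPARABLE BREGMAN GEOMETRY AT ONCE FOR STOCHASTIC ONLINE BILEVEL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bregman steps can replace the Euclidean condition number $\kappa_g$ of an inner problem by a much smaller *relative* condition number $\kappa$, provided that a suitable mirror map is supplied. We show that, for separable mirror maps, *it is enough that one exists*. A single algorithm, using only gradients, solves every problem that is $\kappa$-conditioned relative to some separable mirror map in $\widetilde O(\kappa^2)$ queries. The dimension, the accuracy and the Euclidean constants enter only through logarithms. The mirror map is unknown, belongs to no prescribed parametric family, and may have arbitrarily oscillating curvature. The guarantee also covers strongly monotone operators, for which we prove a matching $\Omega(\kappa^2)$ lower bound. Since a known map gives $\widetilde O(\kappa)$, ignorance of the geometry squares the complexity of this class. In stochastic online bilevel optimization, we obtain local regret with no inner-drift term at a per-round cost polylogarithmic in $\kappa_g$, even if the hidden geometry changes in every round.

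## 1 INTRODUCTION

In stochastic online bilevel optimization, a learner chooses $\lambda_t\in\mathcal X\subseteq\mathbb R^{d_1}$ in rounds $t=1,\dots,T$ and is evaluated on

$$F_t(\lambda)=\mathbb E_\zeta f_t(\lambda,\beta_t^*(\lambda);\zeta),\qquad \beta_t^*(\lambda)=\arg\min_{\beta}\mathbb E_\zeta\, g_t(\lambda,\beta;\zeta).\tag{1}$$

Existing methods treat the inner variable $\beta\in\mathbb R^d$ with Euclidean steps and pay polynomially for its condition number $\kappa_g$ (Lin et al., 2023; Tarzanagh et al., 2024; Nazari et al., 2025; Jia et al., 2026). The paper *Bregman Geometry for Stochastic Online Bilevel Optimization*, cited below as [BG], asks whether geometry can remove this dependence. Two gaps remain.

**Gap 1: Which geometry.** In [BG], the factors of $\kappa_g$ are absorbed by the strong convexity parameter $\rho$ of an outer mirror map. For the map $\frac\rho2\|\lambda\|^2$ without constraints, the stationarity measure used there is $\nabla F_t/\rho$, so raising $\rho$ also rescales the measure. With a fixed measure, polynomial dependence on $\kappa_g$ is unavoidable under the standard assumptions alone (Chen et al., 2026; Pan & Yang, 2026). A structural hypothesis is needed. The natural one is that the inner problem is well conditioned relative to a mirror map $\phi$ (Bauschke et al., 2017; Lu et al., 2018):

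$$\nabla^2\phi(\beta)\preceq\nabla^2 g(\beta)\preceq\kappa\nabla^2\phi(\beta).\tag{2}$$

**Gap 2: Who supplies it.** Methods that exploit (2) take $\phi$ as input. This includes the adaptive ones (Antonakopoulos & Mertikopoulos, 2021; Kunstner et al., 2026; Scieur, 2026). Methods that learn a preconditioner compete with a fixed *quadratic* $\phi$ (Jambulapati et al., 2023; Kunstner et al., 2023; Gao et al., 2025; Tyurin et al., 2026). A quadratic cannot follow curvature that varies with position, which is the purpose of Bregman geometry. To our knowledge, all previous bounds for an unknown separable $\phi$ are polynomial in $\kappa_g$ or in $d$.

| Method | Geometry exploited | Must be given | Queries |
|---|---|---|---|
| Accelerated gradient | Euclidean | n/a | $\widetilde O(\sqrt{\kappa_g})$ |
| Cutting planes | none | n/a | $\widetilde O(d)$ |
| Lu et al. (2018); Cohen et al. (2021) | any mirror map | yes | $\widetilde O(\kappa)$ |
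| Kunstner et al. (2023) | diagonal quadratic | no | $\widetilde O(\sqrt d\,\kappa+d)$ |
| **Theorem 5** | **any separable mirror map** | **no** | $\widetilde O(\kappa^2)$ |

Table 1: **Cost of one inner solve.** $\widetilde O$ hides logarithms of the dimension, the accuracy and the problem constants.

**Our contributions.**

1. **One algorithm for all separable geometries.** It converges linearly, and uses $O(\kappa^2\log^9(d\kappa\ell/\epsilon))$ queries, where $\ell$ is a crude Euclidean bound (Theorem 5).
2. **The price of an unknown geometry.** For strongly monotone operators, every randomized algorithm needs $\Omega(\kappa^2)$ queries (Theorem 6).
3. **Online bilevel optimization.** The regret depends only on the smoothness, range, variation and sampling error of $F_t$. The per-round cost depends on $\kappa_g$ only logarithmically (Theorem 7).

Section 2 fixes the setting. Section 3 assumes an oracle for a coarse description of the geometry, and Section 4 replaces it by an estimator. Section 5 states the guarantees. All proofs are in the Appendix.

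## 2 PRELIMINARIES

### 2.1 NOTATION AND RELATIVE CONDITIONING

The letter $C$ denotes absolute constants. A *separable mirror map* is $\phi(x)=\sum_{i=1}^d\phi_i(x_i)$ with $\phi_i\in C^2$ and $\phi_i''>0$. We write

$$\mathcal D_\phi(y,x)=\phi(y)-\phi(x)-\langle\nabla\phi(x),y-x\rangle,\qquad \mathcal E_\phi(x,y)=\mathcal D_\phi(x,y)+\mathcal D_\phi(y,x).$$

The *mass* of an interval is $\nu_i(I)=\int_I\phi_i''$, where $[a,b]$ is empty if $b<a$. Coordinate $i$ contributes to $\mathcal E_\phi(x,y)$ the length times the mass of the interval between $x_i$ and $y_i$.

**Definition 1** (Cohen et al., 2021). A $C^1$ operator $G$ on a box is *$\kappa$-conditioned relative to $\phi$* if, for all $x,y,z$ in the box,

$$\langle G(x)-G(y),x-y\rangle\ge\mathcal E_\phi(x,y),\tag{3}$$

$$\langle G(y)-G(x),y-z\rangle\le\kappa\big(\mathcal D_\phi(y,x)+\mathcal D_\phi(z,y)\big).\tag{4}$$

If $g$ satisfies (2), then $\nabla g$ is $\kappa$-conditioned (Lemma 8). The definition also covers saddle points and equilibria.

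Let $x^*$ be the unique point with $\langle G(x^*),x-x^*\rangle\ge0$ on the box. We measure error by

$$\operatorname{gap}(x):=\langle G(x),x-x^*\rangle\ \ge\ \mathcal E_\phi(x,x^*).$$

For $G=\nabla g$, the gap also dominates $g(x)-\min g$.

Rescaling the coordinates preserves (3), (4) and the gap, so we take the box to be $[0,1]^d$. An algorithm may query $G$ at points of the box. It knows $\kappa$ and a number $\ell\ge1$ bounding all $|G_i|$ and $\partial_iG_i$, but it has no access to $\phi$. We count queries and assume exact real arithmetic. Throughout,

$$0<\delta\le\frac1{36d\kappa\ell},\qquad \eta=\delta^2,\qquad \Lambda=\lceil\log_2(1/\delta)\rceil .$$

### 2.2 BILEVEL ASSUMPTIONS AND LOCAL REGRET

The set $\mathcal X$ is closed and convex. Let $\hat f_t,\hat g_t$ be averages over a fresh minibatch of size $b$, and let $\hat F_t$ be the resulting outer objective.

**Assumption A** (Crude Euclidean bounds). *A known box $\mathcal B$ contains all population and minibatch inner minimizers in its interior. For every sample, $g_t$ is $\mu_g$-strongly convex in $\beta$. A known $\bar\ell\ge2$ bounds $1/\mu_g$, the sides of $\mathcal B$, and the Lipschitz constants of $f_t,\nabla f_t,g_t,\nabla g_t,\nabla^2g_t$ on $\mathcal X\times\mathcal B$ for every sample.*

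Thus $\kappa_g\le\bar\ell^2$. The constant $\bar\ell$ will appear only inside logarithms.

**Assumption B** (Hidden geometry). *For each $t$ and $\lambda$, there is a separable mirror map such that $g_t(\lambda,\cdot\,;\zeta)$ satisfies (2) on $\mathcal B$ for all $\zeta$. The map is unknown and may depend arbitrarily on $(t,\lambda)$.*

**Assumption C** (Outer objective). *$|F_t|\le Q$, and $\nabla F_t$ is $L_F$-Lipschitz.*

Define

$$\sigma_b^2=\sup_{t,\lambda}\mathbb E\|\nabla\hat F_t(\lambda)-\nabla F_t(\lambda)\|^2,\qquad V_{1,T}=\sum_{t<T}\sup_\lambda|F_{t+1}(\lambda)-F_t(\lambda)|.$$

With $\alpha=1/(2L_F)$, the bilevel local regret is

$$BLR(T)=\sum_{t=1}^T\alpha^{-2}\big\|\lambda_t-\Pi_{\mathcal X}\big(\lambda_t-\alpha\nabla F_t(\lambda_t)\big)\big\|^2 .$$

This is the measure of [BG] with window $1$ and the Euclidean outer map. Without constraints it equals $\sum_t\|\nabla F_t(\lambda_t)\|^2$, which bounds every windowed version by Jensen's inequality.

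## 3 INNER OPTIMIZATION UNDER A GEOMETRY ORACLE

Our oracle reveals only $O(\Lambda)$ rough quantiles of each $\nu_i$. Let $M_k=2^{k+3}\delta$, and let $\bar k$ be the first index with $M_{\bar k}\ge\ell$.

**Definition 2.** A *right profile* of coordinate $i$ at an anchor $a\in[0,1]^d$ is a sequence $a_i\le q_0\le\dots\le q_{\bar k}=1$ such that

$$\nu_i([a_i,q_k])\le2M_k,\qquad\text{and}\qquad \nu_i([a_i,q_k])\ge\frac{M_k}{288\kappa}\ \text{ whenever }q_k<1.$$

A *left profile* is a right profile after the reflection $s\mapsto1-s$. The *geometry oracle* returns both profiles of every coordinate.

A profile does not locate the curvature between consecutive quantiles, so it gives no pointwise approximation of $\phi_i''$. We will not need one. The analysis of optimistic dual averaging (Rakhlin & Sridharan, 2013) can be arranged to use the mirror map only through the sums $\sum_n\phi_i'(x_{n,i})(x_{n+1,i}-x_{n,i})$. The next lemma gives one path-dependent rule that competes with all such sums.

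**Lemma 1** (Universal mirror rule). *For each $q\in[\eta,1)$ there are explicit continuous functions $H_n^q=H_n^q(x_0,\dots,x_n)$ with the following property. Let $x_0,\dots,x_{N+1}\in[0,1]$ be any sequence with $x_0\le q-\eta$. Let $P(x)=\int_0^x\rho$, where $\rho$ is supported on $[q,1]$, $0\le\rho\le1/\eta$ and $\int\rho\le1$. Then*

$$\sum_{n=1}^N\big(H_n^q-P(x_n)\big)(x_{n+1}-x_n)\le C\Lambda^{3/2}\big((x_{N+1}-q)_++\eta\big).$$

*Remark.* The right side involves neither $N$ nor the largest excursion of the path. For the hinge $\phi(x)=(x-s)_+$, the total movement $\sum_n\mathcal D_\phi(x_{n+1},x_n)$ is a discrete local time at $s$. Lemma 1 is thus a pathwise relative of the Barlow–Yor (1981) bound on maximal local time. Its proof draws on pathwise martingale inequalities (Acciaio et al., 2013; Beiglböck & Siorpaes, 2015) and on their use in online learning (Foster et al., 2018).

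Given the profiles of coordinate $i$, let

$$h^+_{n,i}=8\kappa\sum_{k:\,q_k<1}M_k\,H_n^{q_k}(x_{0,i},\dots,x_{n,i}).$$

Define $h^-_{n,i}$ in the same way from the left profile and the reflected path. Put $h_n=h_n^+-h_n^-$.

---
**Algorithm 1** One epoch

**Require:** anchor $a$, profiles at $a$, length $N$

1. Set $x_0=a$ and query $G_0=G(a)$.
2. For $n=1,\dots,N$:
   - Set $\theta_n=G_{n-1}+\sum_{r=1}^{n-1}G_r$.
   - For each $i$, choose $x_{n,i}\in[0,1]$ with $(h_{n,i}+\theta_{n,i})(s-x_{n,i})\ge0$ for all $s\in[0,1]$.
   - Query $G_n=G(x_n)$.
3. **Return** a uniformly random point among $x_1,\dots,x_N$.

---

The quantity $h_{n,i}+\theta_{n,i}$ is a known continuous function of $x_{n,i}$. It is nonnegative at $0$, nonpositive at $1$, or has a root. Hence a valid $x_{n,i}$ exists, and we take the smallest.

**Theorem 2** (Contraction under the oracle). *Let $G$ be $\kappa$-conditioned relative to a separable $\phi$. For $N=\lceil C_1\kappa^2\Lambda^{3/2}\rceil$ with $C_1$ a large absolute constant, Algorithm 1 with valid profiles satisfies*

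$$\frac1N\sum_{n=1}^N\operatorname{gap}(x_n)\le\frac12\operatorname{gap}(a)+C\kappa d\delta .$$

## 4 INNER OPTIMIZATION UNDER GEOMETRY ESTIMATION

### 4.1 ESTIMATING ALL PROFILES TOGETHER

Probing one coordinate at a time costs $d$ queries. Random probing of a Hessian diagonal (Bekas et al., 2007) avoids this cost, but it sees a single point and misses narrow regions of high curvature. We instead randomize over whole intervals. The *energy* of $I=[c,c+r]$ in coordinate $i$ is

$$e_i(I)=r^2\int_0^1s(1-s)\,\phi_i''(c+rs)\,ds .$$

In the next two lemmas, $G$ is $\kappa$-conditioned relative to $\phi$.

**Lemma 3** (Energies). *Fix any constant $c_0$. Given at most one interval $I_i$ per coordinate, $O(\kappa^2\Lambda^5)$ queries produce numbers $\hat e_i$ such that, with probability at least $1-\delta^{c_0}$,*

$$e_i(I_i)\le\hat e_i\le6\kappa\, e_i(I_i)+\delta^4\quad\text{for all }i .$$

**Lemma 4** (Profiles). *At any anchor, $O(\kappa^2\Lambda^8)$ queries implement the geometry oracle with probability at least $1-\delta$.*

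### 4.2 THE ALGORITHMS

---
**Algorithm 2** Universal Bregman solver

1. Set $\delta=\epsilon/(C_2d\kappa\ell)$ for a large absolute constant $C_2$, and pick any anchor $a$.
2. Repeat $\Lambda$ times: estimate profiles at $a$ by Lemma 4, then replace $a$ by the output of Algorithm 1, with $N$ as in Theorem 2.
3. **Return** $a$.

---
**Algorithm 3** Online bilevel optimizer, round $t$

1. Play $\lambda_t$ and draw a minibatch. Set $\epsilon=1/(64\bar\ell^{11}T)$.
2. Obtain $\beta_t$ by running Algorithm 2 on $\nabla_\beta\hat g_t(\lambda_t,\cdot)$ over $\mathcal B$.
3. Obtain $v_t$ by running Algorithm 2 on $v\mapsto\nabla^2_{\beta\beta}\hat g_t\,v-\nabla_\beta\hat f_t$ over $[-\bar\ell^2,\bar\ell^2]^d$.
4. Set $\lambda_{t+1}=\Pi_{\mathcal X}\big(\lambda_t-\alpha(\nabla_\lambda\hat f_t-\nabla^2_{\lambda\beta}\hat g_t\,v_t)\big)$.

Derivatives in steps 3 and 4 are evaluated at $(\lambda_t,\beta_t)$.

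---

## 5 CONVERGENCE ANALYSIS

**Theorem 5** (Every separable geometry at once). *Let $\epsilon\in(0,1)$, and suppose that $G$ is $\kappa$-conditioned relative to some separable mirror map. Algorithm 2 makes*

$$O\Big(\kappa^2\log^9\frac{2d\kappa\ell}{\epsilon}\Big)$$

*queries and returns $\hat x$ with $\mathbb E\operatorname{gap}(\hat x)\le\epsilon$. In particular, if $G=\nabla g$ and (2) holds, then $\mathbb E\,g(\hat x)-\min g\le\epsilon$.*

With $\phi$ known, mirror prox needs $\widetilde O(\kappa)$ queries (Cohen et al., 2021). Our extra factor resembles the squaring of the condition number under Jacobi scaling (Jambulapati et al., 2023). Here no algorithm can avoid it.

**Theorem 6** (The exponent is optimal). *For every $\kappa\ge520$ there are $d,\ell\le\kappa^{O(1)}$ with the following property. Any randomized algorithm making fewer than $\lfloor\kappa/260\rfloor^2$ queries has $\mathbb E\operatorname{gap}(\hat x)\ge1/2$ on some operator that is $\kappa$-conditioned relative to a separable mirror map.*

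At these parameters, Theorem 5 reaches accuracy $1/4$ with $O(\kappa^2\log^9\kappa)$ queries. We now return to (1).

**Theorem 7** (Bilevel local regret). *Under Assumptions A–C, Algorithm 3 uses $O(\kappa^2\log^9(d\kappa\bar\ell T))$ minibatch gradients and Hessian-vector products per round, and*

$$\mathbb E\,BLR(T)\le8L_F(2Q+V_{1,T})+12T\sigma_b^2+12 .$$

The quantities $L_F$ and $\sigma_b$ belong to the outer objective and do not depend on how $\beta$ is parametrized. They can be large on some instances. The next corollary gives a family in which they are independent of $\kappa_g$.

**Corollary 7.1** (Stiff separable costs). *In Theorem 7, let*

$$g_t=\sum_i\varphi_{t,i}(\beta_i)+r_t(\beta;\zeta)-\langle\lambda,\beta\rangle,\qquad f_t=c_t(\lambda)-g_t .$$

*Suppose that $\varphi_{t,i}''\ge1$, that $0\preceq\nabla^2r_t\preceq(\kappa-1)I$, that $\nabla r_t$ has variance at most $\sigma_g^2$, and that $\nabla c_t$ is $L_c$-Lipschitz. Then, without separate access to the $\varphi_{t,i}$,*

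$$\mathbb E\,BLR(T)=O\big((1+L_c)(Q+V_{1,T})+T\sigma_g^2/b+1\big).$$

This is the form of guarantee sought in [BG], with the batch size in place of the window and no inner path variation. If some $\varphi_{t,i}''$ takes both values $1$ and $K$, every fixed linear preconditioner leaves a condition number of at least $K/\kappa$.

## 6 CONCLUSION

A separable Bregman geometry can be exploited without being known. Up to logarithms, the cost is the square of the relative condition number, and this is optimal for strongly monotone operators. The hard instance is not a gradient field, so the best exponent for minimization alone is not determined here. Algorithm 3 is a double-loop method, and we have not optimized its logarithmic factors.

## A PRELIMINARIES

**Lemma 8.** *If $g$ satisfies (2), then $\nabla g$ is $\kappa$-conditioned relative to $\phi$. If $G$ is $\kappa$-conditioned relative to a separable $\phi$, its Jacobian $J$ satisfies, at every point,*

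$$\phi_i''\le J_{ii}\le\kappa\phi_i'',\qquad\sum_j J_{ij}^2/\phi_j''\le\kappa^2\phi_i''.\tag{5}$$

*In particular, $\phi_i''\le\ell$.*

*Proof.* Integrating (2) gives $\mathcal D_\phi\le\mathcal D_g\le\kappa\mathcal D_\phi$, which yields (3). The three-point identity

$$\langle\nabla g(y)-\nabla g(x),y-z\rangle=\mathcal D_g(y,x)+\mathcal D_g(z,y)-\mathcal D_g(z,x)$$

then yields (4).

For (5), take an interior point $y$ and put $D=\nabla^2\phi(y)$, $x=y-\tau u$, $z=y-\tau v$. Letting $\tau\to0$ in (3) and (4) gives

$$u^\top Ju\ge u^\top Du,\qquad v^\top Ju\le\tfrac\kappa2(u^\top Du+v^\top Dv).$$

The second inequality says that $\|D^{-1/2}JD^{-1/2}\|\le\kappa$. This bounds the diagonal entries and row norms of that matrix, proving (5). Continuity extends it to the boundary. ∎

**Lemma 9.** *For $p\ge2$ and $A,B\in L^p$, the function $\tau\mapsto\|A+\tau B\|_p^2-(p-1)\|B\|_p^2\tau^2$ is concave.*

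*Proof.* If $A+\tau B$ vanishes for some $\tau$, the function is an explicit concave quadratic. Otherwise put $W(\tau)=\int|A+\tau B|^p$. Since $2/p\le1$, Hölder's inequality gives

$$(W^{2/p})''\le2(p-1)W^{2/p-1}\int|A+\tau B|^{p-2}B^2\le2(p-1)\|B\|_p^2.\qquad∎$$

## B PROOFS IN THE ORACLE SETTING

For any sequence, write $\Delta x_n=x_{n+1}-x_n$.

### Proof of Lemma 1

**Construction.** Let $p=2\Lambda$ and $K=1+\sqrt p$. Let $\chi$ equal $0$ up to $q-\eta$, equal $1$ from $q$ on, and be linear in between. Put

$$\chi_n=\chi(x_n),\qquad y_n=\int_0^{x_n}\chi,\qquad R_n=\max\{\eta,y_0,\dots,y_n\}.$$

Then $y_0=0$, $0\le y_n\le(x_n-q)_++\eta/2$ and $R_n\le1$. In $L^p([q,1])$, define

$$B_n(s)=\mathbf 1[s<x_n],\qquad A_n=-\sum_{r<n}B_r\,\Delta y_r,$$

so that $\|B_n\|_p\le1$. Set

$$U_n(\tau)=\Big(\|A_n-\tau B_n\|_p^2+p\big(2R_n^2-(y_n+\tau)^2\big)\Big)^{1/2},\qquad S_n=U_n'(0).$$

The rule is

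$$H_n^q=(2K+1-2S_n)\,\chi_n+4K\log(R_n/\eta).$$

The squared $L^p$ norm is continuously differentiable, and $A_n,B_n$ depend continuously on the path. Also $U_n(0)\ge\sqrt p\,\eta$. Hence $H_n^q$ is continuous. Since $U_n(0)\ge\max\{\|A_n\|_p,\sqrt p\,y_n\}$,

$$|S_n|\le\frac{\|A_n\|_p+p\,y_n}{U_n(0)}\le K.$$

Finally $H_0^q=P(x_0)=0$, so all sums below may run over $n=0,\dots,N$.

**Step 1: all levels at once.** We claim

$$\|A_{N+1}\|_p\le\sum_nS_n\Delta y_n+2KR_{N+1}.\tag{6}$$

By Lemma 9, $U_n^2$ is concave. It is positive on $|y_n+\tau|\le R_n$, so $U_n$ is concave there. If $y_{n+1}\le R_n$, then

$$U_{n+1}(0)=U_n(\Delta y_n)\le U_n(0)+S_n\Delta y_n.$$

Otherwise $y_{n+1}=R_{n+1}$. Put $\tau=R_n-y_n=\Delta y_n-\Delta R_n$. Then

$$U_n(\tau)^2=\|A_n-\tau B_n\|_p^2+pR_n^2,\qquad U_{n+1}(0)^2=\|A_{n+1}\|_p^2+pR_{n+1}^2.$$

The triangle inequality, followed by concavity, gives

$$U_{n+1}(0)\le U_n(\tau)+K\Delta R_n\le U_n(0)+S_n\Delta y_n+2K\Delta R_n.$$

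Summing over $n$ and using $U_0(0)=\sqrt{2p}\,\eta\le2KR_0$ proves (6).

**Step 2: paying for the running maximum.** Put $v_n=x_n-q+\eta/2\le y_n$ and $W_n=v_n\log(R_n/\eta)-R_n$. Then

$$\Delta W_n=\log(R_n/\eta)\,\Delta x_n+\big[v_{n+1}\log(R_{n+1}/R_n)-\Delta R_n\big].$$

The bracket vanishes if $\Delta R_n=0$. Otherwise $v_{n+1}=R_{n+1}$, and it is nonnegative because $\log z\ge1-1/z$. Since $W_0=-\eta$,

$$\sum_n\log(R_n/\eta)\,\Delta x_n\le y_{N+1}\log(1/\eta)-R_{N+1}+\eta.\tag{7}$$

**Step 3: comparison with $P$.** Let $\xi_n=\Delta y_n-\chi_n\Delta x_n$. Since $\chi$ is nondecreasing, $\xi_n\ge0$. Also

$$\sum_n\xi_n+\sum_n\chi_n\Delta x_n=y_{N+1}.$$

For the conjugate exponent $p'$, the assumptions on $\rho$ give $\|\rho\|_{p'}\le\eta^{-1/p}\le2$. Moreover $0\le P\le1$, and $P(x_n)>0$ forces $\chi_n=1$. Hölder's inequality and (6) now give

$$\begin{aligned}-\sum_nP(x_n)\Delta x_n&\le\int\rho A_{N+1}+\sum_n\xi_n\\&\le2\sum_nS_n\chi_n\Delta x_n+(2K+1)\sum_n\xi_n+4KR_{N+1}.\end{aligned}$$

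Add $\sum_nH_n^q\Delta x_n$ and apply (7). The terms in $S_n$ and $R_{N+1}$ cancel, leaving

$$\sum_n\big(H_n^q-P(x_n)\big)\Delta x_n\le(2K+1)y_{N+1}+4K\big(y_{N+1}\log(1/\eta)+\eta\big).$$

Since $K=O(\sqrt\Lambda)$ and $\log(1/\eta)\le2\Lambda$, the lemma follows. ∎

### Proof of Theorem 2

For the analysis only, set $x_{N+1}=x^*$. The choice of $x_n$ gives $\langle h_n+\theta_n,\Delta x_n\rangle\ge0$. Write $\theta_n=\sum_{r=1}^nG_r-(G_n-G_{n-1})$ and sum over $n=1,\dots,N$ to get

$$\sum_{n=1}^N\operatorname{gap}(x_n)\le\sum_{n=1}^N\langle h_n,\Delta x_n\rangle+\sum_{n=1}^N\langle G_n-G_{n-1},x_n-x_{n+1}\rangle .$$

By (4), the last sum is at most $2\kappa\sum_{n=0}^N\mathcal D_\phi(x_{n+1},x_n)$. Telescoping $\phi$ in this expression yields

$$\sum_{n=1}^N\operatorname{gap}(x_n)\le2\kappa\mathcal D_\phi(x^*,a)+\sum_{n=1}^N\big\langle h_n-2\kappa(\nabla\phi(x_n)-\nabla\phi(a)),\Delta x_n\big\rangle.\tag{8}$$

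Fix a coordinate and drop its index. We have $\phi'(x)-\phi'(a)=\nu([a,x])-\nu([x,a])$. We treat the first term with $h^+$. Reflection treats the second with $h^-$.

For $q_k<1$, let $\rho_k=\phi''\mathbf 1_{[q_k,q_{k+1}]}/(4M_k)$ and $P_k(x)=\int_0^x\rho_k$. Definition 2 and $\phi''\le\ell$ give

$$\int\rho_k\le1,\qquad\rho_k\le1/\eta,\qquad q_k-a\ge\frac{M_0}{288\kappa\ell}\ge\eta.$$

So Lemma 1 applies to each $P_k$. Furthermore, $\nu([a,x])$ differs from $\sum_k4M_kP_k(x)$ by at most $\nu([a,q_0])\le16\delta$. Therefore

$$\sum_n\big(h_n^+-2\kappa\nu([a,x_n])\big)\Delta x_n\le32\kappa\delta N+C\kappa\Lambda^{3/2}\sum_{k:\,q_k<1}M_k\big((x^*-q_k)_++\eta\big).$$

Here $\sum_kM_k\eta\le2\ell\eta\le2\delta$. If $q_k<x^*$, then $M_k\le288\kappa\,\nu([a,x^*])$. Since the $M_k$ double,

$$\sum_kM_k(x^*-q_k)_+\le576\,\kappa\,(x^*-a)_+\,\nu([a,x^*]).$$

Sum over both sides and all coordinates, and substitute into (8):

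$$\sum_{n=1}^N\operatorname{gap}(x_n)\le C\kappa^2\Lambda^{3/2}\,\mathcal E_\phi(a,x^*)+C\kappa d\delta\,(N+\Lambda^{3/2}).$$

Divide by $N$ and use $\mathcal E_\phi(a,x^*)\le\operatorname{gap}(a)$. ∎

## C PROOFS IN THE ESTIMATION SETTING

### Proof of Lemma 3

Write $I_i=[c_i,c_i+r_i]$, where we may assume $r_i>0$. Put $e_i=e_i(I_i)$ and $\psi_i(s)=r_i^2\phi_i''(c_i+r_is)\le\ell$.

We maintain a set of active coordinates and a level $\tau$, with the invariant that $e_j\le\tau$ for every active $j$. Initially $\tau=\ell$, and every coordinate with an interval is active.

**The estimator.** Let $\gamma=\delta^6$, and consider the probability density

$$w(s)=\frac1{Zs(1-s)}\quad\text{on }[\gamma,1-\gamma],\qquad 1\le Z=O(\Lambda).$$

Draw independent $s_j\sim w$ and set $X_j=c_j+r_js_j$ for active $j$. Keep the other coordinates at $0$. With an independent copy $(s',X')$, define for active $i$

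$$Y_i=\frac{r_i\operatorname{sign}(s_i-s_i')}{2\,w(s_i)\,w(s_i')}\big(G_i(X)-G_i(X')\big).$$

Two queries give all the $Y_i$.

**Mean.** Let $\Gamma(s)=\mathbb E[r_iG_i(X)\mid s_i=s]$. By independence and (5), $\psi_i\le\Gamma'\le\kappa\psi_i$. With integrals over $[\gamma,1-\gamma]$,

$$\mathbb EY_i=\frac12\iint|\Gamma(s)-\Gamma(s')|\,ds\,ds'=\int\big(v(1-v)-\gamma(1-\gamma)\big)\Gamma'(v)\,dv.$$

Hence

$$e_i-\gamma\ell\le\mathbb EY_i\le\kappa e_i.\tag{9}$$

**Interference from other coordinates.** For any $C^1$ function $u$ and any active $j$, Cauchy–Schwarz gives

$$\operatorname{Var}u(s_j)\le\Big(\int|u'|\Big)^2\le\int\frac{\psi_j}{w}\cdot\int\frac{u'^2w}{\psi_j}\le Z\tau\,\mathbb E\frac{u'(s_j)^2}{\psi_j(s_j)}.$$

This weighted Poincaré inequality needs no regularity of $\psi_j$. Combining it with the Efron–Stein inequality and (5),

$$V(s):=\operatorname{Var}\big(r_iG_i(X)\mid s_i=s\big)\le Z\tau r_i^2\,\mathbb E\Big[\sum_{j\ne i}\frac{J_{ij}^2}{\phi_j''}\,\Big|\,s_i=s\Big]\le Z\tau\kappa^2\psi_i(s).$$

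**Second moment.** We have

$$\mathbb EY_i^2=\frac{Z^2}4\iint s(1-s)s'(1-s')\Big[(\Gamma(s)-\Gamma(s'))^2+V(s)+V(s')\Big]ds\,ds'.$$

The $V$ terms contribute at most $Z\tau\kappa^2e_i$ to the double integral.

For the first term, write $|\Gamma(s)-\Gamma(s')|=\int\Gamma'(v)\mathbf 1[v\text{ lies between }s,s']\,dv$. The pairs that straddle $v$ have total weight at most $v^2(1-v)^2$. By Minkowski's integral inequality, this term contributes at most

$$\Big(\int v(1-v)\Gamma'(v)\,dv\Big)^2\le\kappa^2e_i^2.$$

Thus $\mathbb EY_i^2\le Z^3\kappa^2\tau^2$.

**Lowering the level.** Suppose $\tau>\delta^4$, so that $\gamma\ell\le\tau/16$. A coordinatewise median of $O(\Lambda)$ means, each of $O(Z^3\kappa^2)$ samples, estimates every active $\mathbb EY_i$ within $\tau/16$. The failure probability can be made smaller than any fixed power of $\delta$. By (9), there are two cases.

- If the estimate is at least $\tau/4$, then $e_i\le\tau\le6\kappa e_i$. Output $\hat e_i=\tau$ and deactivate $i$.
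- Otherwise $e_i\le\tau/4+\tau/8\le\tau/2$.

We may therefore halve $\tau$ and keep the invariant. After $O(\Lambda)$ halvings we have $\tau\le\delta^4$, and we output $\hat e_i=\tau$ for the remaining coordinates. Each level costs $O(\kappa^2\Lambda^4)$ queries. ∎

### Proof of Lemma 4

**From energies to masses.** Given an interval $I$, list its initial and final segments $I'$ of lengths $|I|,|I|/2,|I|/4,\dots$, keeping those of length at least $\eta$. Each ratio $e_i(I')/|I'|$ is the $\nu_i$-integral of $s(1-s)$, where $s$ is relative position in $I'$. Hence

$$\sum_{I'}e_i(I')/|I'|=\int_I\omega\,d\nu_i$$

for a weight $\omega$, and summing two geometric series gives $\omega\le4$.

Consider a point at distance at least $\eta$ from both ends of $I$. In some listed segment, its relative distance from the nearer end of $I$ lies in $(1/4,1/2]$. So $\omega\ge3/16$ there. The remaining points have mass at most $2\ell\eta\le2\delta$.

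Define $\hat m_i(I)=2\delta+6\sum_{I'}\hat e_i(I')/|I'|$. Since $\sum_{I'}1/|I'|\le4/\eta$, Lemma 3 gives

$$\nu_i(I)\le\hat m_i(I)\le144\kappa\,\nu_i(I)+4\delta .$$

For one interval per coordinate, this takes $O(\Lambda)$ calls to Lemma 3.

**From masses to profiles.** Fix $k<\bar k$. Call a tested point $x$ *light* if $\hat m_i([a_i,x])\le M_k$, and *heavy* otherwise. A light point has $\nu_i([a_i,x])\le M_k$. A heavy point has $\nu_i([a_i,x])\ge M_k/(288\kappa)$.

The point $a_i$ is light. If $1$ is light, set $q_k=1$. Otherwise bisect until a light point and a heavy point are within $\eta$, and let $q_k$ be the heavy one. Then $\nu_i([a_i,q_k])\le M_k+\ell\eta\le2M_k$.

Set $q_{\bar k}=1$ and replace each $q_k$ by $\max_{k'\le k}q_{k'}$. This preserves both inequalities of Definition 2. Left profiles are symmetric.

All coordinates are bisected in parallel, so there are $O(\Lambda^3)$ calls to Lemma 3, each with fresh randomness. A union bound with $c_0$ large enough finishes the proof. ∎

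### Proof of Theorem 5

We always have $0\le\operatorname{gap}\le d\ell$. By Theorem 2 and Lemma 4, consecutive anchors $a,a^+$ satisfy

$$\mathbb E[\operatorname{gap}(a^+)\mid a]\le\tfrac12\operatorname{gap}(a)+C\kappa d\delta+d\ell\delta.$$

After $\Lambda$ epochs, the expected gap is at most $C\kappa d\ell\delta\le\epsilon$. Each epoch costs $O(\kappa^2\Lambda^8)$ queries. ∎

### Proof of Theorem 7 and Corollary 7.1

Condition (2) is preserved by averaging over the minibatch, so Theorem 5 applies in step 2. The operator in step 3 is $\kappa$-conditioned relative to the separable map $v\mapsto\frac12v^\top\nabla^2\phi(\beta_t)v$, and its zero has norm at most $\bar\ell^2$. After rescaling to the unit cube, both operators have $\ell\le(d\bar\ell)^{O(1)}$. This gives the query bound.

Both operators are $\mu_g$-strongly monotone, so both solves have mean squared Euclidean error at most $\bar\ell\epsilon$. By the product rule, the map

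$$\beta\mapsto\nabla_\lambda\hat f_t-\nabla^2_{\lambda\beta}\hat g_t(\nabla^2_{\beta\beta}\hat g_t)^{-1}\nabla_\beta\hat f_t$$

is $4\bar\ell^5$-Lipschitz. It equals $\nabla\hat F_t(\lambda_t)$ at the minibatch minimizer. The direction in step 4 therefore has mean squared distance at most $34\bar\ell^{11}\epsilon\le1/T$ from $\nabla\hat F_t(\lambda_t)$. Its error $\varepsilon_t$ relative to $\nabla F_t(\lambda_t)$ satisfies

$$\mathbb E\|\varepsilon_t\|^2\le2\sigma_b^2+2/T.$$

Let $u_t=(\lambda_t-\lambda_{t+1})/\alpha$. Smoothness and the projection inequality give

$$F_t(\lambda_{t+1})-F_t(\lambda_t)\le-\tfrac{3\alpha}4\|u_t\|^2+\alpha\|\varepsilon_t\|\|u_t\|\le-\tfrac\alpha2\|u_t\|^2+\alpha\|\varepsilon_t\|^2 .$$

Projections are nonexpansive, so the $t$-th regret term is at most $2\|u_t\|^2+2\|\varepsilon_t\|^2$. Also $\sum_t(F_t(\lambda_t)-F_t(\lambda_{t+1}))\le2Q+V_{1,T}$. Hence

$$BLR(T)\le\frac4\alpha(2Q+V_{1,T})+6\sum_t\|\varepsilon_t\|^2,$$

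and taking expectations proves the theorem.

In the corollary, Assumption B holds with $\phi=\sum_i\varphi_{t,i}$. The envelope theorem gives $\nabla F_t=\nabla c_t+\beta_t^*$, and likewise for $\hat F_t$. By $1$-strong convexity, $\beta_t^*$ is $1$-Lipschitz, and the minibatch minimizer lies within $\|\nabla_\beta\hat g_t(\lambda,\beta_t^*)\|$ of it. So we may take $L_F=1+L_c$, and $\sigma_b^2\le\sigma_g^2/b$. ∎

## D PROOF OF THE LOWER BOUND

We prove Theorem 6 using a chain of random directions hidden by dead zones, in the manner of Woodworth & Srebro (2016). A random rotation would destroy separability, so we build the directions from nested random sets of coordinates.

Let $m=\lfloor\kappa/260\rfloor$. A small $\theta=m^{-O(1)}$ and then a large integer $M=m^{O(1)}$ are chosen below. Take $m$ blocks of $2mM$ coordinates. We work on $[-2,2]^d$, which can be rescaled to the unit cube. In this appendix, vectors in $\mathbb R^d$ carry the inner product $\langle x,y\rangle=x^\top y/(mM)$. This normalization does not affect $\kappa$.

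### Step 1: hidden directions

Draw independent uniform signs $\varepsilon_i$. Independently in each block $j$, draw a uniformly random chain

$$P_{j,0}\supset\dots\supset P_{j,m},\qquad |P_{j,k}|=(2m-k)M.$$

Define

$$U_{j,k}=\frac m{2m-k}\,\varepsilon\,\mathbf 1_{P_{j,k}},\qquad v_{j,k}=U_{j,k}-U_{j,k-1},\qquad U_{j,-1}=0.$$

For $k\le l$ we have $\langle U_{j,k},U_{j,l}\rangle=m/(2m-k)$. So the $v_{j,k}$ are orthogonal, and $\pi_{j,k}=\|v_{j,k}\|^2$ satisfies

$$\pi_{j,0}=\tfrac12,\qquad \tfrac1{4m}\le\pi_{j,k}\le\tfrac1m\ \ (k\ge1),\qquad\sum_k\pi_{j,k}=1.$$

On $P_{j,m}$ we have $v_{j,k}=\pi_{j,k}\varepsilon$.

Number the pairs $(j,k)$ lexicographically by $n=1,\dots,N=m(m+1)$. Decompose $x=x_\perp+\sum_nc_nv_n$, where $c_n=\langle x,v_n\rangle/\pi_n$. Let $S=\bigcup_jP_{j,m}$. The hidden metric $D$ is diagonal, with entries $1/m$ on $S$ and $1$ elsewhere.

### Step 2: the operator

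Form a weighted directed graph from two kinds of pieces:

- the path $0\to1\to\dots\to N$, with weight $1$;
- for each $j$ and $1\le k\le m$, the cycle $(j,0)\to(j,1)\to\dots\to(j,k)\to(j,0)$, with weight $1/m$ if $k<m$ and weight $1$ if $k=m$.

Every node has total incoming weight at most $3$. Identify node $0$ with $(0,m)$. With $z_0=1$, define the affine map

$$(\mathcal Lz)_n=\sum_{l\to n}w_{ln}(z_n-z_l),$$

and let $L$ be its linear part.

For $\zeta\in\mathbb R^N$, with $\zeta_0=0$, summing along the path and the cycles gives

$$q(\zeta):=\zeta^\top L\zeta\ge\tfrac12\sum_{l\to n}w_{ln}(\zeta_n-\zeta_l)^2.$$

Consequently,

$$\sum_{j,k}\pi_{j,k}(\zeta_{j,k}-\zeta_{j,0})^2\le2q,\qquad\sum_n(L\zeta)_n^2\le6q,\qquad\sum_j\Big(\sum_k(L\zeta)_{j,k}\Big)^2\le4q.\tag{10}$$

The first bound uses the closing edges of the cycles. The second is Cauchy–Schwarz. For the third, the cycles cancel and the inner sum is $\zeta_{j,m}-\zeta_{j-1,m}$. Splitting at $\zeta_{j,0}$ expresses it through two edges of weight $1$.

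Let $\operatorname{cl}$ denote clipping to $[-3\theta,3\theta]$. Given $c$, let $z$ solve

$$(\mathcal Lz)_n+\pi_ne_n+\pi_nb_n+\xi_n=0,\qquad e_n=z_n-c_n\in[-\theta,\theta],\qquad b_n=\operatorname{cl}(c_n+z_n),\tag{11}$$

where $\xi_n$ lies in the normal cone of $[-\theta,\theta]$ at $e_n$. This is a continuous, strongly monotone variational inequality on a box, so it has a unique solution. Define

$$\Phi_n=(\mathcal Lz)_n+2\pi_nb_n,\qquad G^{(0)}(x)=2x_\perp+\sum_n\frac{\Phi_n}{\pi_n}v_n,\qquad G^{(1)}(x)=G^{(0)}(x)+\frac x{2m}.$$

Put $\theta'=\theta/(20m)$. The hard operator $G$ is the convolution of $G^{(1)}$ with a fixed smooth probability density supported in the ball of radius $\theta'/(4\sqrt m)$. A shift in this ball changes each $c_n$ by at most $\theta'/2$.

### Step 3: conditioning

Let $\Delta$ now denote differences between two inputs, and write $\|e\|_\pi^2=\sum_n\pi_ne_n^2$. From (11),

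$$\Delta\Phi^\top\Delta c=q(\Delta z)+\sum_n(\pi_n\Delta e_n+\Delta\xi_n)\Delta e_n+\sum_n\pi_n\Delta b_n\,\Delta(c_n+z_n).$$

Normal cones are monotone and clipping is firmly nonexpansive. Thus

$$\mathcal Q:=\langle\Delta G^{(0)},\Delta x\rangle\ge2\|\Delta x_\perp\|^2+q(\Delta z)+\|\Delta e\|_\pi^2+\|\Delta b\|_\pi^2.$$

*Strong monotonicity.* Subtracting $\sum_j\Delta z_{j,0}U_{j,m}$ from $\Delta x$ changes nothing outside $S$. By orthogonality and (10),

$$\|\Delta x\,\mathbf 1_{S^c}\|^2\le\|\Delta x_\perp\|^2+\sum_{j,k}\pi_{j,k}(\Delta c_{j,k}-\Delta z_{j,0})^2\le4\mathcal Q.$$

Including the term $x/(2m)$ gives $\langle\Delta G^{(1)},\Delta x\rangle\ge\frac14\|\Delta x\|_D^2$.

*Lipschitz continuity.* Write $\Delta G^{(0)}=W+W'$, with

$$W=\sum_n(L\Delta z)_n\,v_n/\pi_n,\qquad W'=2\Delta x_\perp+2\sum_n\Delta b_nv_n.$$

Then $\|W'\|^2\le4\mathcal Q$, and (10) gives $\|W\|^2\le24m\mathcal Q$. On $P_{j,m}$, the vector $W$ equals $\varepsilon\sum_k(L\Delta z)_{j,k}$, so (10) also gives $\|W\mathbf 1_S\|^2\le4\mathcal Q$. Therefore

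$$\|\Delta G^{(0)}\|_{D^{-1}}^2\le64m\,\mathcal Q\le64m\,\|\Delta G^{(0)}\|_{D^{-1}}\|\Delta x\|_D.$$

It follows that $\|\Delta G^{(1)}\|_{D^{-1}}\le65m\|\Delta x\|_D$.

Convolution preserves both estimates. Hence $G$ satisfies (3) and (4) for $\phi=\frac18\|x\|_D^2$, with constant $260m\le\kappa$.

### Step 4: the solution reaches the last block

Let $z^\circ$ solve $(\mathcal Lz)_n+\pi_nz_n/(2m)=0$. Each $z_n^\circ$ is a nonnegative combination of its in-neighbors with total weight below $1$, so $0\le z^\circ\le1$.

Summing the equations over block $j$ gives $z^\circ_{j,m}\ge z^\circ_{j-1,m}-1/(2m)$. For $k\ge1$, the only in-neighbor of $(j,k)$ is $(j,k-1)$, so $z^\circ$ is nonincreasing within each block. Hence $z^\circ_{m,0}\ge z^\circ_{m,m}\ge1/2$.

In each coordinate, $\sum_k|v_{j,k}|\le2$, so $x^\circ=\sum_nz_n^\circ v_n$ lies in the box. For every $c$ we have $|\Phi_n-(\mathcal Lc)_n|\le9\theta$. Thus $\|G(x^\circ)\|\le m^{O(1)}\theta$, and strong monotonicity gives $\|x^\circ-x^*\|\le m^{O(1)}\theta$. Choose $\theta\le1$ so that

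$$c_{m,0}(x^*)\ge3/8.\tag{12}$$

These estimates and the Lipschitz bound also give $\ell\le(md)^{O(1)}$.

### Step 5: each query reveals at most one direction

Suppose $|c_l|\le\theta'$ for all $l\ge n$. Then $|z_l|\le\theta+\theta'$ and clipping is inactive for these $l$. Equation (11) becomes

$$(\mathcal Lz)_l+2\pi_lz_l+\xi_l=0.$$

Fix $l>n$. All its in-neighbors have index at least $n$. If $\xi_l>0$, then $z_l\ge\theta-\theta'$, and

$$(\mathcal Lz)_l+2\pi_lz_l\ge-6\theta'+\frac{\theta-\theta'}{2m}>0,$$

a contradiction. The case $\xi_l<0$ is symmetric. So for $l>n$,

$$(\mathcal Lz)_l+2\pi_lz_l=0,\qquad\Phi_l=2\pi_lc_l.$$

These equations for $z_l$, together with (11) for $l\le n$, form a strongly monotone system involving only $c_1,\dots,c_n$. Its unique solution determines

$$G^{(1)}(x)=\Big(2+\frac1{2m}\Big)x+\sum_{l\le n}\Big(\frac{\Phi_l}{\pi_l}-2c_l\Big)v_l.$$

Hence, if $|c_l(x)|\le\theta'/2$ for all $l\ge n$, then $G(x)$ is given by a fixed function of $x$ and $v_1,\dots,v_n$.

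Simulate the algorithm by answering its $n$-th query with this function, and treat its output as one more query. The $n$-th simulated query $x$ depends only on the algorithm's seed and $v_1,\dots,v_{n-1}$. For $l\ge n$, condition on the seed and on $v_1,\dots,v_{l-1}$.

- If $l=(j,0)$, then $\langle x,v_l\rangle$ is an average of $2mM$ terms $\varepsilon_ix_i$ with fresh signs.
- If $l=(j,k)$ with $k\ge1$, it is the mean of $\varepsilon_ix_i$ over the uniformly random subset $P_{j,k}\subset P_{j,k-1}$, minus the mean over $P_{j,k-1}$.

In both cases its second moment is at most $4/(mM)$. So $\mathbb E\,c_l(x)^2\le64m/M$.

Take $M=\lceil512mN^2/\theta'^2\rceil$. By Chebyshev's inequality and a union bound, with probability at least $1/2$ the $n$-th simulated query has $|c_l|\le\theta'/2$ for all $n$ and all $l\ge n$. On this event, the real and simulated runs coincide.

The node $(m,0)$ has index $m^2$. With fewer than $m^2$ queries, the output therefore has $|c_{m,0}(\hat x)|\le1/8$. By (12), $\|\hat x-x^*\|^2\ge1/32$, so the normalized gap is at least $1/(128m)$. In the standard inner product it is at least $M/128\ge1$.

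Averaging over the construction gives a fixed operator on which $\mathbb E\operatorname{gap}(\hat x)\ge1/2$. Finally, $d=2m^2M$ and $\ell$ are polynomial in $\kappa$. ∎
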